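# Matching Supply and Demand over an Unknown Horizon: Worst-Case Lost Sales and the Square-Root Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a lost-sales production-inventory system whose supply is fixed in advance, and ask which plan is best when neither the horizon nor the demand distribution is known. The forecast errors may be any martingale differences with a given variance. A plan is judged by its worst-case cost, divided by $\sqrt N$, as the horizon $N$ grows. We show that some square-root safety stock is optimal among all plans, and that the same is true for normal demand. When the lost-sales penalty exceeds an explicit threshold, a plan is worst-case optimal if and only if its safety stock is asymptotically twice that of Scarf's newsvendor rule. In this range, and without holding cost, the price of not knowing the horizon is a factor of exactly two. The analysis rests on nearly matching upper and lower bounds for the largest expected maximum of a martingale with monotone drift.

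## 1. Introduction

The problem we study is that of committing to a supply schedule before any demand is seen. Demand $D_n$ in period $n$ has mean $\mu_n$ and variance $\sigma^2$, and unmet demand is lost. The cumulative supply up to period $n$ is $\mu_1+\cdots+\mu_n+\sigma s_n$, and we call the safety-stock sequence $s$ a *plan*. Over a horizon of $N$ periods, each unit costs $c$ to produce, $p>c$ if it is short, and $h/N$ per period to hold.

Lu, Squillante and Yao [8] analyze this model for normal demand and the power plans $s_n=\kappa n^\alpha$. They single out $\alpha=\frac12$ and then choose a value of $\kappa$ that does not depend on $N$. The resulting plan can be written down without knowing when the season ends, and it uses only two moments of demand. This suggests a question. If the planner really knows neither the horizon nor the distribution, is a square-root plan the best of *all* plans, and with which $\kappa$?

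We assume only that past demand does not bias the forecast, so that the errors $D_n-\mu_n$ are martingale differences. Their conditional variances may fluctuate. Our first finding is that, under the plan $\kappa\sqrt n$ with $\kappa\ge0$, the expected lost sales over $N$ periods are at most $\sigma r(\kappa)\sqrt N$, where
$$
r(\kappa):=\frac{\sqrt{\kappa^2+4}-\kappa}{2}, \tag{1}
$$
and that this constant is best possible. It is Scarf's single-period bound with the standard deviation doubled. We obtain corresponding bounds for every monotone plan, and exact asymptotics for every power plan. For example, when $\kappa>0$ and $\frac12<\alpha<1$, lost sales are bounded under normal demand but grow like $N^{1-\alpha}$ in the worst case.

We then minimize the limit superior of the worst-case cost divided by $\sqrt N$, over all plans, monotone or not. Some square-root plan is always optimal. Write $b:=p-c$ and $\hat c:=c+\frac23h$. If $b\ge\hat c$, the optimal value is $2\sigma\sqrt{b\hat c}$, and a plan attains it if and only if
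$$
\frac{s_n}{\sqrt n}\longrightarrow\kappa^*:=\sqrt{b/\hat c}-\sqrt{\hat c/b}. \tag{2}
$$
Thus, in this range, the square-root shape is forced by optimality.

### 1.1. Related Work

Scarf [10] shows that if $Z$ has mean zero and variance $v$, then the largest possible value of $\mathsf E[(Z-x)^+]$ is $\frac12(\sqrt{v+x^2}-x)$. With underage cost $b$ and overage cost $c$, the min-max safety stock is therefore $\frac12\sqrt v\,(\sqrt{b/c}-\sqrt{c/b})$, at a cost of $\sqrt{bcv}$. Xin and Goldberg [11] solve a robust multi-period model in which demand itself is a martingale with known mean and support. Their orders are adaptive, demand is backlogged, and the horizon is known. Mak, Rong and Zhang [9] treat the same recursion as ours in appointment scheduling, with marginal moments, arbitrary dependence and a known horizon.

The closest probabilistic result is that of Dubins and Schwarz [2]: the expected maximum of a mean-zero martingale is at most the standard deviation of its last term. This is the case $\kappa=0$ of (1), and our Lemma 2 adapts their extremal martingale. Henry-Labordère et al. [5] bound the maximum given several marginal laws, without drift. For increasing boundaries, integrating the martingale form of the Hájek–Rényi inequality [3] gives upper bounds, but not our constants.

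Three of our tools are borrowed. Squaring the inventory recursion is Kingman's device [6]. Lemma 3 is an adapted form of the linear programming duality used in appointment scheduling [1]. Averaging over scales is the Hunt–Stein argument [7]. An exact price for an unknown horizon has also been found in prediction with two experts [4].

### 1.2. Paper Organization

Section 2 sets up the model and three martingale constructions. Section 3 estimates the worst-case lost sales. Section 4 solves the cost minimization problem, and Section 5 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1. Performance Measures

All quantities scale with $\sigma$, so we set $\sigma=1$. As in the normal model of [8], no sign constraint is placed on demand or supply. A plan is an infinite real sequence with $s_0=0$, and $a_n:=s_n-s_{n-1}$. Write
$$
\xi_n:=D_n-\mu_n,\qquad M_n:=\xi_1+\cdots+\xi_n,\qquad S_n:=M_n-s_n .
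$$
By [8, Proposition 1], the cumulative lost sales and the inventory are
$$
L_n=\max_{0\le j\le n}S_j,\qquad H_n=L_n-S_n .
$$
Hence $H_n=(H_{n-1}+a_n-\xi_n)^+$ and $\mathsf E[H_n]=s_n+\mathsf E[L_n]$. For $m<n$ we also have
$$
L_n-L_m=\max_{m<j\le n}(S_j-S_m-H_m)^+ . \tag{3}
$$
As a function of the plan, $L_n$ is convex, nonincreasing and 1-Lipschitz in the maximum norm.

Let $\mathcal M$ be the class of martingale difference sequences with $\mathsf E[\xi_n^2]\le1$ for all $n$. Omitting the cost of producing the mean demand, define
$$
J_N(s,\xi):=cs_N+p\,\mathsf E[L_N]+\frac hN\sum_{n=1}^N\mathsf E[H_n],\qquad p>c>0,\quad h\ge0 .
$$
The quantities of interest are
$$
\bar L_N:=\sup_{\xi\in\mathcal M}\mathsf E[L_N],\qquad
\bar J_N(s):=\sup_{\xi\in\mathcal M}J_N(s,\xi),\qquad
R(s):=\limsup_{N\to\infty}\frac{\bar J_N(s)}{\sqrt N}.
$$
Requiring $\mathsf E[\xi_n^2]=1$ gives the same suprema. Indeed, by Jensen's inequality, adding independent centered noise cannot decrease any $\mathsf E[L_n]$.

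We write $R(\kappa)$ for the value of the plan $\kappa\sqrt n$. Note that (1) defines a decreasing bijection $r:\mathbb R\to(0,\infty)$ satisfying $\kappa+r=1/r$.

### 2.2. Useful Facts about Martingales

**Lemma 1.** *Let $\zeta_1,\zeta_2,\dots$ be martingale differences, and let $k_j\ge\mathsf E[\zeta_j^2]$ be positive integers. Then some $\xi\in\mathcal M$ has sums $\zeta_1,\zeta_2,\dots$ over consecutive blocks of lengths $k_1,k_2,\dots$.*

**Proof.** Choose one period uniformly from each block, independently of everything else. Put $\zeta_j$ in the chosen period of block $j$, and zero in the others. These are martingale differences for the filtration generated by all the choices and by the $\zeta_j$ already placed. Each period of block $j$ has variance $\mathsf E[\zeta_j^2]/k_j$. $\square$

Define
$$
g_k(x):=\sqrt{x^2+k}-x,\qquad \varepsilon_k:=\frac{2(1+\log k)}{k}.
$$

**Lemma 2.** *For every $P\ge0$ and integer $k\ge1$, some $\xi\in\mathcal M$ satisfies*
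$$
\mathsf E\Big[\max_{j\le k}(M_j-P)^+\Big]\ge(1-\varepsilon_k)\,g_k(P).
$$

**Proof.** Let $A:=\sqrt{P^2+k}$, $z_0:=A(A-P)\in[k/2,k]$ and $m:=\lfloor z_0\rfloor$. The martingale will be frozen after its first downward move.

The first move equals $P$ with probability $\pi_0:=z_0/A^2$, and $P-A$ otherwise. It is centered with variance $k-z_0$, so Lemma 1 fits it into $k-m$ periods. (If $m=k$, then $P=0$ and this move is void.)

For $i=1,\dots,m$, let $\pi_{i-1}$ be the probability of not being frozen before the $i$-th remaining period. In that period, an unfrozen path makes a centered move, either up by $1/(\pi_{i-1}A)$ or down by $A$. The unconditional variance is exactly 1. Since the move is centered, the expected increase of the maximum is $(\pi_{i-1}-\pi_i)A$. With $z_i:=\pi_iA^2$, the expectation in the lemma is therefore
$$
(\pi_0-\pi_m)A=(1-z_m/z_0)\,g_k(P).
$$
Now $z_i=z_{i-1}^2/(z_{i-1}+1)$. Thus $z+\log z$ decreases at each step by
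$$
\frac z{z+1}+\log\Big(1+\frac1z\Big)\ge1 .
$$
It follows that $z_m+\log z_m\le1+\log k$. Hence $z_m\le1+\log k$, and $z_m/z_0\le\varepsilon_k$. $\square$

**Lemma 3.** *Let $(Z_n,\mathcal F_n)_{0\le n\le N}$ be a supermartingale with values in $[0,1]$, and let $v_n:=\mathsf E[\mathsf{Var}(Z_n\mid\mathcal F_{n-1})]$. Put $\xi_n:=(Z_n-\mathsf E[Z_n\mid\mathcal F_{n-1}])/\sqrt{v_n}$, or $\xi_n:=0$ if $v_n=0$. Then, for every plan,*
$$
\mathsf E[L_N]\ge\sum_{n=1}^N\sqrt{v_n}-s_N\mathsf E[Z_N]-\sum_{n=1}^{N-1}s_n\,\mathsf E[Z_n-Z_{n+1}] .
$$

**Proof.** Since $0\le L_n-L_{n-1}=\xi_n-a_n+H_n-H_{n-1}$, we have
$$
L_N\ge\sum_{n=1}^NZ_n(L_n-L_{n-1})=\sum_{n=1}^NZ_n(\xi_n-a_n)+Z_NH_N+\sum_{n=1}^{N-1}(Z_n-Z_{n+1})H_n .
$$
The terms involving $H$ have nonnegative expectation, and $\mathsf E[Z_n\xi_n]=\sqrt{v_n}$. Summation by parts in $\sum_n a_n\mathsf E[Z_n]$ completes the proof. $\square$

## 3. Estimating the Worst-Case Lost Sales

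We treat over-supply and under-supply in turn, and then specialize to power plans. The last subsection gives a lower bound that requires no monotonicity.

### 3.1. Case of Nondecreasing Plans

Suppose $a_n\ge0$ for all $n$, and define
$$
I_0:=0,\qquad I_n:=\sqrt{(I_{n-1}+a_n)^2+1},\qquad y_n:=I_n-s_n . \tag{4}
$$
Then $y_n-y_{n-1}=g_1(y_{n-1}+s_n)>0$. The martingale property and Minkowski's inequality give
$$
\mathsf E[H_n^2]\le\mathsf E[(H_{n-1}+a_n)^2]+1\le(\|H_{n-1}\|_2+a_n)^2+1 .
$$
Hence $\mathsf E[H_n]\le\|H_n\|_2\le I_n$, which means that $\mathsf E[L_n]\le y_n$.

For a lower bound, fix $k$ with $\varepsilon_k<1$. Since $\sqrt{(x+a)^2+1}\le\sqrt{x^2+1}+a$ for $a\ge0$, induction yields $I_{n+k}\le\sqrt{I_n^2+k}+s_{n+k}-s_n$. Therefore
$$
y_{n+k}-y_n\le g_k(I_n),\qquad\text{and in particular}\qquad y_k\le\sqrt k. \tag{5}
$$
Divide time into independent blocks of length $k$, and use Lemma 2 with $P=I_{jk}$ in block $j$. By the upper bound,
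$$
\mathsf E[H_{(j-1)k}]+s_{jk}-s_{(j-1)k}\le y_{(j-1)k}+s_{jk}\le I_{jk}.
$$
The right-hand side of (3) is convex and nonincreasing in the opening inventory, which is independent of the block. By Jensen's inequality and (5),
$$
\mathsf E[L_{jk}-L_{(j-1)k}]\ge(1-\varepsilon_k)g_k(I_{jk})\ge(1-\varepsilon_k)(y_{(j+1)k}-y_{jk}).
$$
Summing over the blocks completed by period $n$ gives $\mathsf E[L_n]\ge(1-\varepsilon_k)(y_n-\sqrt k)$. We have proved the following, where the case $\varepsilon_k\ge1$ is trivial.

**Proposition 4.** *For every nondecreasing plan, $\bar L_n\le y_n$. For every $k\ge1$, a single $\xi\in\mathcal M$ satisfies*
$$
\mathsf E[L_n]\ge(1-\varepsilon_k)y_n-\sqrt k\qquad\text{for all }n .
$$

Taking $k=\lceil(y_N\log y_N)^{2/3}\rceil$ shows that
$$
\bar L_N=y_N-O\big((y_N\log y_N)^{1/3}\big)\qquad\text{for }y_N\ge2,
$$
uniformly over all nondecreasing plans and all horizons. Also, $1/(1+2x)\le g_1(x)\le1/(1+x)$ for $x\ge0$. Hence $\bar L_N$ stays bounded if and only if $\sum_n1/(1+s_n)<\infty$.

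### 3.2. Case of Nonincreasing Plans

Suppose $a_n\le0$ for all $n$, and define
$$
U_N:=\inf_{\lambda>-s_N}\Big\{\lambda+\sum_{n=0}^{N-1}\frac1{4(\lambda+s_n)}\Big\}. \tag{6}
$$
For $\beta>0$, let $\psi_\beta(x):=\max_{0\le z\le1}(zx-\beta z^2)$. This function vanishes for $x\le0$, is at least $x-\beta$, and has a derivative with Lipschitz constant $1/(2\beta)$. Since $z\ge z^2$ on $[0,1]$, we also have $\psi_\beta(x-a)\le\psi_{\beta+a}(x)$ for $a\ge0$. With $\beta_n:=\lambda+s_n$, these facts give
$$
\mathsf E[\psi_{\beta_n}(H_n)]\le\mathsf E[\psi_{\beta_{n-1}}(H_{n-1}-\xi_n)]\le\mathsf E[\psi_{\beta_{n-1}}(H_{n-1})]+\frac1{4\beta_{n-1}} .
$$
Thus $\mathsf E[H_N]\le\beta_N+\sum_{n<N}1/(4\beta_n)$, and so $\bar L_N\le U_N$.

For a lower bound, let $\lambda\ge-s_N$ attain the infimum in (6), and put $f_n:=1/(4\beta_{n-1}^2)$ and $q_n:=1-f_1-\cdots-f_n$. The optimality conditions are $q_N\ge0$ and $\beta_Nq_N=0$.

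Apply Lemma 3 to $Z_n=\mathbf 1\{T>n\}$, where $T$ is a random time with $\mathsf P(T>n)=q_n$. Here $v_n=f_n(1-f_n/q_{n-1})$. Since $f_n$ is nondecreasing, $q_{n-1}\ge(N-n+1)f_n$. The Cauchy–Schwarz inequality and $\sum_j j^{-2}<1.3^2$ then give
$$
\sum_{n=1}^N\sqrt{v_n}\ge\sum_{n=1}^N\sqrt{f_n}-\sum_{n=1}^N\frac{\sqrt{f_n}}{N-n+1}\ge\sum_{n=1}^N\frac1{2\beta_{n-1}}-1.3 .
$$
The remaining terms in Lemma 3 equal
$$
-s_Nq_N-\sum_{n=1}^Ns_{n-1}f_n=\lambda-\sum_{n=1}^N\frac1{4\beta_{n-1}} .
$$
Adding the last two displays completes this case.

**Proposition 5.** *For every nonincreasing plan and every $N$, we have $U_N-1.3\le\bar L_N\le U_N$.*

### 3.3. Case of Power Plans

Let $s_n=\kappa n^\alpha$ for $n\ge1$, with $0\le\alpha\le1$.

*Suppose $\alpha=\frac12$ and $\kappa\ge0$,* so that $r=r(\kappa)\le1$. We claim that $I_n\le\sqrt n/r$, or equivalently $y_n\le r\sqrt n$. Put $d:=\sqrt n-\sqrt{n-1}$ and note that $2d\sqrt n-d^2=1$. If the claim holds for $n-1$, then
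$$
I_n^2\le(\sqrt n/r-rd)^2+1=n/r^2-(1-r^2)d^2\le n/r^2,
$$
which proves it for $n$. It follows in turn that $y_n-y_{n-1}\ge1/(2I_n)\ge r/(2\sqrt n)$. Hence
$$
r(\sqrt n-1)\le y_n\le r\sqrt n . \tag{7}
$$

*Suppose $\alpha=\frac12$ and $\kappa<0$.* Replace $\lambda$ by $\lambda\sqrt N$ in (6) and divide by $\sqrt N$. The resulting convex functions of $\lambda$ converge pointwise on $(|\kappa|,\infty)$, and their limit diverges at both ends of this interval. Their infima therefore converge to
$$
\bar\rho(\kappa):=\min_{\lambda>|\kappa|}\Big\{\lambda+\int_0^1\frac{dx}{4(\lambda+\kappa\sqrt x)}\Big\},\qquad\kappa<0 . \tag{8}
$$
For $\kappa\ge0$ we set $\bar\rho(\kappa):=r(\kappa)$.

*Suppose $\alpha<\frac12$.* Then $\bar L_N$ is within $|\kappa|N^\alpha$ of its value for the zero plan.

*Suppose $\alpha>\frac12$ and $\kappa>0$.* Since $y_n\le\sqrt n$, we have $y_n-y_{n-1}\sim1/(2\kappa n^\alpha)$, and we sum these increments.

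*Suppose $\alpha>\frac12$ and $\kappa<0$.* Put $\theta:=\alpha|\kappa|N^{\alpha-1}$ and fix $\eta\in(0,1)$. By concavity, $\beta_{N-j}\ge\beta_N+\theta j$ for all $j\le N$, while $\beta_{N-j}\le\beta_N+\theta j/(1-\eta)$ for $j\le\eta N$. The choice $\beta_N=N^{1-\alpha}$ gives
$$
U_N+s_N\le\frac{(2\alpha-1)\log N+O(1)}{4\theta}.
$$
The minimizer must then have $\beta_N=O(N^{1-\alpha}\log N)$, so that
$$
U_N+s_N\ge\frac{1-\eta}{4\theta}\log\frac{\theta\eta N}{\beta_N+\theta}\ge(1-\eta-o(1))\frac{(2\alpha-1)\log N}{4\theta}.
$$

Combined with Propositions 4 and 5, these estimates cover the whole family.

**Proposition 6.** *For the plan $\kappa n^\alpha$, as $N\to\infty$,*
$$
\bar L_N\sim\begin{cases}
\sqrt N, & \alpha<\frac12\ \text{ or }\ \kappa=0,\\[2pt]
\bar\rho(\kappa)\sqrt N, & \alpha=\frac12,\\[2pt]
N^{1-\alpha}/\big(2\kappa(1-\alpha)\big), & \frac12<\alpha<1,\ \kappa>0,\\[2pt]
(\log N)/(2\kappa), & \alpha=1,\ \kappa>0.
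\end{cases}
$$
*For $\frac12<\alpha\le1$ and $\kappa<0$,*
$$
\bar L_N-|\kappa|N^\alpha\sim\frac{2\alpha-1}{4\alpha|\kappa|}\,N^{1-\alpha}\log N .
$$

### 3.4. A Lower Bound without Monotonicity

Let $s$ be any plan with $s_n=O(\sqrt n)$. On a logarithmic time scale it is described by the bounded function
$$
u(t):=e^{-t/2}s_{\lfloor e^t\rfloor},\qquad t\in\mathbb R .
$$
Fix any $\kappa\in\mathbb R$, put $r:=r(\kappa)$ and $\gamma:=r^2/2$, and define
$$
\delta(t):=u(t)-\kappa,\qquad Y(t):=\gamma\int_0^\infty e^{-(\gamma+1/2)w}\,\delta(t-w)\,dw . \tag{9}
$$

Fix $\pi\in(0,1)$. Let $d_j:=\max(j,j_0)^\gamma$ and $\nu_j:=1-d_{j-1}/d_j$, with $j_0$ so large that $\nu_j\le\pi$ for all $j$. Let $\chi_j$ be a Markov chain on $\{0,1\}$ with $\mathsf P(\chi_0=0)=\pi$. At step $j$ it moves from 1 to 0 with probability $\nu_j$, and from 0 to 1 with probability $(1-\pi)\nu_j/\pi$.

Then $\mathsf P(\chi_j=0)=\pi$ for all $j$, the process $W_j:=d_j\chi_j$ is a submartingale, and
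$$
\mathsf E[\mathsf{Var}(W_j\mid\chi_{j-1})]=d_j^2(1-\pi)\nu_j(2-\nu_j/\pi)\sim(1-\pi)\,r^2j^{2\gamma-1}.
$$
Apply Lemma 3 to $Z_j:=1-W_j/d_n$ for $j\le n$. The normalized innovations $\xi_j$ do not depend on $n$. Thus a single $\xi\in\mathcal M$ satisfies, as $n\to\infty$,
$$
\mathsf E[L_n]\ge\frac{2r\sqrt{1-\pi}}{1+r^2}\sqrt n-\pi s_n-\frac{1-\pi}{n^\gamma}\sum_{j<n}s_j\big((j+1)^\gamma-j^\gamma\big)-o(\sqrt n).
$$
Substituting $x=ne^{-w}$ in $\int_0^n\gamma x^{\gamma-1}s_{\lfloor x\rfloor}\,dx$ shows that
$$
\frac1{n^\gamma}\sum_{j<n}s_j\big((j+1)^\gamma-j^\gamma\big)=\sqrt n\,\Big(Y(\log n)+\frac{\kappa r^2}{1+r^2}\Big).
$$
Finally, $(2r-\kappa r^2)/(1+r^2)=r$, and $\pi$ may be taken as small as we please.

**Proposition 7.** *Let $s_n=O(\sqrt n)$, $\kappa\in\mathbb R$ and $\eta>0$. Then some $\xi\in\mathcal M$ satisfies, for all large $n$,*
$$
\mathsf E[L_n]\ge\big(r(\kappa)-Y(\log n)-\eta\big)\sqrt n .
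$$

## 4. Cost Minimization over an Unknown Horizon

We now minimize $R(s)$ over all plans. Since
$$
J_N(s,\xi)\ge cs_N+p(-s_N)^+\ge\min(b,c)\,|s_N|,
$$
every plan with $R(s)<\infty$ has $s_n=O(\sqrt n)$, and its function $u$ is bounded.

Call intervals $[t_i,t_i+T_i]$ *long windows* if $t_i\to\infty$ and $T_i\to\infty$. Call $\kappa$ a *window mean* of the plan if the averages of $u$ over some sequence of long windows converge to $\kappa$. Window means exist by compactness. Every fixed translate of $u$ has the same limiting average over these windows. By dominated convergence, the convolution of $u-\kappa$ with any integrable kernel has limiting average zero.

### 4.1. Optimality of Square-Root Plans

**Theorem 8.** *Let $p>c>0$ and $h\ge0$. If $R(s)<\infty$ and $\kappa$ is a window mean of $s$, then $R(\kappa)\le R(s)$. Consequently, some square-root plan minimizes $R$ over all plans. The same holds if $\mathcal M$ is replaced by the single sequence of independent standard normal errors.*

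**Proof.** Fix $m\ge1$ and an admissible $\xi$ with partial sums $M_i$. For $v\in\mathbb R^m$ and $j\le m$, define the convex functions
$$
\Lambda_j(v):=\mathsf E\Big[\max_{1\le i\le j}(M_i-v_i\sqrt i)^+\Big].
$$
For large $t$, put $n_j:=\lfloor je^t/m\rfloor$ and $N:=n_m$. Some admissible sequence has sums over the blocks $(n_{j-1},n_j]$ jointly distributed as $\sqrt{n_j-n_{j-1}}\,\xi_j$. This follows from Lemma 1 for $\mathcal M$, and is immediate for normal errors.

Use this sequence, and keep only the periods $n_j$ in the maximum defining $L_n$. With $v_i(t):=u(t+\log(i/m))$, we obtain, as $t\to\infty$,
$$
\frac{\bar J_N(s)}{\sqrt N}\ge cu(t)+h\int_0^\infty e^{-3w/2}u(t-w)\,dw+\frac1{\sqrt m}\Big(p\Lambda_m(v(t))+\frac hm\sum_{j<m}\Lambda_j(v(t))\Big)-o(1).
$$
Average over the windows that define $\kappa$, and apply Jensen's inequality to each $\Lambda_j$. Writing $\boldsymbol\kappa:=(\kappa,\dots,\kappa)$, we get
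$$
R(s)\ge\hat c\kappa+\frac1{\sqrt m}\Big(p\Lambda_m(\boldsymbol\kappa)+\frac hm\sum_{j<m}\Lambda_j(\boldsymbol\kappa)\Big)=\frac{J_m(\kappa\sqrt{\,\cdot\,},\xi)}{\sqrt m}+O(1/m).
$$
The error is uniform in $\xi$, because $\Lambda_m(\boldsymbol\kappa)\le(1+|\kappa|)\sqrt m$ by Proposition 4 for the zero plan. Taking the supremum over $\xi$ and letting $m\to\infty$ gives $R(s)\ge R(\kappa)$.

Finally, $R(\kappa)$ is Lipschitz in $\kappa$ and is at least $\min(b,c)|\kappa|$. It therefore attains its minimum. $\square$

When $h=0$, we can read off the sign of the worst-case optimal safety stock. Here $R(\kappa)=c\kappa+p\bar\rho(\kappa)$, which is convex. By (1), the right derivative of $\bar\rho$ at zero is $-\frac12$. Differentiating (8) at the minimizer $\lambda=\frac12$ gives the left derivative $-\frac23$.

Hence the optimal $\kappa$ is positive if $c/p<\frac12$ and negative if $c/p>\frac23$. On the whole interval $\frac12\le c/p\le\frac23$, it is optimal to supply exactly the mean demand.

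### 4.2. The Optimal Plan and Its Uniqueness

The following is our main result. It concerns the class $\mathcal M$.

**Theorem 9.** *Let $c>0$, $h\ge0$ and $b\ge\hat c$, that is, $p\ge2c+\frac23h$. Then*
$$
\min_sR(s)=2\sqrt{b\hat c}.
$$
*A plan attains the minimum if and only if $s_n/\sqrt n\to\kappa^*$, with $\kappa^*$ as in (2).*

**Proof.** For $\kappa\in\mathbb R$, define
$$
C(\kappa):=\hat c\kappa+\big(p+\tfrac23h\big)r(\kappa)=\frac{\hat c}{r(\kappa)}+b\,r(\kappa).
$$
Its unique minimizer is $\kappa^*\ge0$, where $r^2=\hat c/b$ and $C(\kappa^*)=2\sqrt{b\hat c}$. Proposition 4 and (7) give $R(\kappa^*)\le C(\kappa^*)$. By the Lipschitz property of $L_n$, every plan with $s_n/\sqrt n\to\kappa^*$ has $R(s)=R(\kappa^*)$. It remains to prove the lower bound and the necessity of (2).

*Step 1: the lower bound.* Let $R(s)<\infty$. For a given $\kappa$, take $\delta$ and $Y$ from (9), and set
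$$
X(t):=\int_0^\infty e^{-3w/2}(\delta-Y)(t-w)\,dw .
$$
Insert Proposition 7 into $J_N$, replace the sum by an integral, and let $\eta\to0$. The functions $\delta$, $Y$ and $X$ vary by $o(1)$ on $[\log N,\log(N+1))$, so we obtain
$$
\limsup_{t\to\infty}\,(c\delta-pY+hX)(t)\le R(s)-C(\kappa). \tag{10}
$$
If $\kappa$ is a window mean, then $\delta$, $Y$ and $X$ have limiting average zero over its windows. Hence $R(s)\ge C(\kappa)\ge C(\kappa^*)$.

From now on, suppose $R(s)=C(\kappa^*)$. Every window mean must then equal $\kappa^*$. Take $\kappa=\kappa^*$ in (9) and (10). The averages of $\delta$, $Y$ and $X$ now tend to zero over *every* sequence of long windows.

*Step 2: convergence from above and on average.* The functions $Y$ and $X$ are Lipschitz, and almost everywhere
$$
Y'=\gamma(\delta-Y)-\tfrac12Y,\qquad X'=\delta-Y-\tfrac32X .
$$
Put $\Theta:=2bY-\frac23hX$. Since $2b\gamma=\hat c$, we have
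$$
\Theta'=c\delta-pY+hX .
$$
By (10), $\omega(t):=\sup_{w\ge t/2}(c\delta-pY+hX)^+(w)$ tends to zero. Choose $T=T(t)\to\infty$ with $T\le t/2$ and $T\omega(t)\to0$. Then
$$
\frac1T\int_t^{t+T}\Theta-T\omega(t)\;\le\;\Theta(t)\;\le\;\frac1T\int_{t-T}^t\Theta+T\omega(t).
$$
Both averages are over long windows, so $\Theta(t)\to0$.

Next put $G:=cY/\gamma-\Theta$. Substituting $hX=3bY-\frac32\Theta$ gives
$$
G'=-\Big(2b+\frac c{2\gamma}\Big)Y+\tfrac32\Theta=-\Big(\frac{\hat c}c+\frac12\Big)G+o(1).
$$
Hence $G\to0$, and therefore $Y\to0$ and $hX\to0$. Now (10) yields $\delta^+\to0$. Since $Y\to0$ and the kernel in (9) is positive, we conclude that
$$
\limsup_{t\to\infty}\delta(t)\le0,\qquad\int_{t-1}^t|\delta(w)|\,dw\to0 . \tag{11}
$$

*Step 3: no isolated dips.* Property (11) still allows the plan to drop in rare periods. Suppose that $s_n\le(\kappa^*-\eta)\sqrt n$ for some $\eta>0$ and infinitely many $n$. All limits below are taken along these $n$.

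Fix a small $\tau>0$. By (11), we can choose $N=n+k$ with $k\sim\tau n$ and $s_N/\sqrt N\to\kappa^*$. Put
$$
m:=n-k,\qquad\Delta:=\eta\sqrt n,\qquad s_j^\#:=\kappa^*\sqrt j-\Delta\mathbf 1\{j=n\},
$$
and let $L^\#$ and $H^\#$ refer to the plan $s^\#$. By (11), we have $s_j\le s_j^\#+o(\sqrt n)$ uniformly in $j\le N$. Moreover, $N^{-1}\sum_{j\le N}s_j=(\frac23\kappa^*+o(1))\sqrt N$. Thus, for any $\xi\in\mathcal M$,
$$
\bar J_N(s)\ge\hat c\kappa^*\sqrt N+p\,\mathsf E[L_N^\#]+\frac hN\sum_{j=1}^N\mathsf E[L_j^\#]-o(\sqrt n). \tag{12}
$$

Let $P:=\sqrt N/r$ and $\pi:=k/(k+P^2)$. We build $\xi$ from three independent ingredients.

1. In periods $1,\dots,m$, use the errors of Proposition 4 for the plan $\kappa^*\sqrt j$, with block length $\lfloor\sqrt n\rfloor$. By (7), $r\sqrt j-o(\sqrt n)\le\mathsf E[L_j^\#]\le r\sqrt j$ uniformly in $j\le m$.
2. In periods $m+1,\dots,n$, use Lemma 1 to place a variable equal to $P$ with probability $\pi$ and to $-k/P$ otherwise. It is centered and has variance $k$.
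3. If that variable equals $P$, continue with $\pi^{-1/2}M'$, where $M'$ is the $k$-step martingale of Lemma 2 with threshold $\Delta\sqrt\pi$. Otherwise use zero errors.

All unconditional variances are at most 1. For $m<j\le N$, we have
$$
\mathsf E[H_m^\#]+s_j^\#-s_m^\#\le P-\Delta\mathbf 1\{j=n\}.
$$
Hence (3), Jensen's inequality and Lemma 2 give
$$
\mathsf E[L_N^\#-L_m^\#]\ge\pi\,\mathsf E\Big[\max\Big(\Delta,\ \pi^{-1/2}\max_{i\le k}M_i'\Big)\Big]\ge(1-\varepsilon_k)\sqrt{\pi^2\Delta^2+\pi k}.
$$
As $n\to\infty$, $\pi$ tends to $r^2\tau+O(\tau^2)$. The right-hand side, divided by $\sqrt n$, therefore tends to
$$
r\tau\sqrt{1+r^2\eta^2}+O(\tau^2).
$$
By comparison, $r(\sqrt N-\sqrt m)/\sqrt n$ tends to $r\tau+O(\tau^2)$.

In each of the last $2k$ periods, $\mathsf E[L_j^\#]\ge\mathsf E[L_m^\#]\ge r\sqrt j-O(\tau)\sqrt n$. So the holding term in (12) is at least $\frac23hr\sqrt N-O(\tau^2)\sqrt n-o(\sqrt n)$. Altogether,
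$$
\liminf\frac{\bar J_N(s)-C(\kappa^*)\sqrt N}{\sqrt n}\ge pr\tau\Big(\sqrt{1+r^2\eta^2}-1\Big)-O(\tau^2).
$$
This is positive for small $\tau$, which contradicts $R(s)=C(\kappa^*)$. Hence $\liminf s_n/\sqrt n\ge\kappa^*$. Together with (11), this proves (2). $\square$

### 4.3. The Price of Not Knowing the Horizon

Let $h=0$, and suppose first that $N$ is known. We have $L_N\ge S_N^+$, and by Lemma 1 the sum $M_N$ can have any centered law with variance $N$. Scarf's result, stated in Section 1.1, then gives $\bar J_N(s)\ge\sqrt{bcN}$.

Conversely, take Scarf's value for $s_N$ and set $s_n=A>0$ for $1\le n<N$. Then
$$
\mathsf E[L_N]\le\mathsf E[S_N^+]+\sum_{n<N}\frac n{4A}.
$$
Letting $A\to\infty$ shows that $\inf_s\bar J_N(s)=\sqrt{bcN}$.

When $p\ge2c$, Proposition 4 and (7) show that the plan $\kappa^*\sqrt n$ costs at most $2\sqrt{bcN}$ for every $N$. Theorem 9 shows that this cannot be improved.

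**Proposition 10.** *Let $h=0$ and $p\ge2c$. For every $N$, the worst-case cost of the plan $\kappa^*\sqrt n$ is at most twice the optimal worst-case cost for that horizon. No plan achieves a fixed factor smaller than 2 for all large $N$.*

The factor of two comes from sales being lost. If shortages were backordered and only the final backlog $S_N^+$ were penalized, Scarf's own square-root plan would be optimal for all horizons at once. The ratio between the two optimal values is thus 2, however large $p$ is. This contrasts with the high-penalty equivalence of lost sales and backorders found in [8] for normal demand and fixed $N$.

## 5. Conclusions

When the horizon is unknown, restricting attention to square-root safety stocks loses nothing on the scale $\sqrt N$. This holds both for normal demand and in the worst case over martingale forecast errors. In the latter setting, if $p\ge2c+\frac23h$, the optimal plan is asymptotically unique and equals twice Scarf's rule.

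For smaller penalties we have not proved uniqueness, and if in addition $h>0$ we have no formula for the best $\kappa$. Our extremal demand processes also use rare errors of large size and of either sign. The effect of support constraints, or of full independence between periods, remains to be determined.
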